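# On the Overhead of Localized Work Stealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the localized work-stealing algorithm, in which a free processor tries to steal back its own work before stealing at random. For balanced trees of serial tasks, Suksompong, Leiserson, and Schardl bounded its expected running time by $T_1/P+O(T_\infty P)$, and by $T_1/P+O(T_\infty\lg P)$ if free agents are evenly distributed. Without that assumption, we prove the bound $T_1/P+O(T_\infty)$ whenever no processor owns more than $2^{P^c}$ tasks, where $c>0$ is an absolute constant. For balanced trees of any size, we prove the bound $T_1/P+O(T_\infty\lg^2(2M))$, where $M\le T_\infty$ is their ratio of task sizes; the earlier bound was linear in $M$. On unbalanced trees, we show that the overhead can be $\Omega(T_\infty P)$.

## 1 Introduction

Randomized work stealing executes a fully strict computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $T_1/P+O(T_\infty)$. This bound is due to Blumofe and Leiserson [4], and it was later extended and sharpened using potential functions [2,10]. Random steals ignore where data are stored, however, and schedulers that respect locality can be considerably faster in practice [1,6].

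Suksompong, Leiserson, and Schardl [9] analyzed *localized work stealing*. Each processor owns a balanced binary tree of serial tasks, and a free processor gives priority to *steal-backs*, which recover its own work. They obtained expected running time
$$T_1/P+O(T_\infty\min(P,M,T'_\infty)).$$
Here $T'_\infty$ is the largest height of a processor's tree, and $M$ is the largest ratio between two task sizes of one processor once $O(P)$ tasks in total are disregarded. They also obtained $T_1/P+O(T_\infty\lg P)$ under an "even distribution of free agents assumption", which need not hold. To our knowledge, these are the best bounds for the algorithm. Overhead $O(T_\infty)$ is known for other locality-aware schedulers, such as the mugging variant in [9] and the scheduler of Deters et al. [6].

In this paper, we analyze the unmodified algorithm and assume nothing about free agents. Our main result is the bound $T_1/P+O(T_\infty)$ for balanced trees with at most $2^{P^c}$ tasks each, of arbitrary sizes. The constant $c>0$ is small, and we do not optimize it. For all balanced trees, we prove the bounds $T_1/P+O(T_\infty\lg^2(2M))$ and $T_1/P+O(T_\infty+T'_\infty\lg^2T_\infty)$. We do not settle whether the overhead is $O(T_\infty)$, or even $O(T_\infty\lg P)$, beyond $2^{P^c}$ tasks. We also show that the factor $P$ is tight for unbalanced trees.

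The main step is to show that almost all owners run out of work after few random steals. This is inspired by branching processes with an absorbing barrier [7] and by the effect of a cutoff on their speed [3,5], although we use no theorem from that literature. From [9] we take the ideas of charging steal-backs to random steals and of weighting a steal-back by the reciprocal of the number of possible victims.

The remaining sections are arranged as follows. Section 2 fixes the model. Section 3 amortizes the steal-backs of a single owner. Section 4 proves the main result. Section 5 treats unbalanced trees, and Section 6 lists open questions.

## 2 Localized Work-Stealing Algorithm

We use the setting of [9] and make its timing conventions explicit. Each of $P\ge2$ processors owns a possibly empty binary tree and initially holds its root. The leaves are *serial tasks* with fixed positive integer sizes, and each internal node takes one unit of time. Except in Section 5, the trees are *balanced*: the numbers of leaves below two siblings differ by at most one. Let $L$ be the largest task size, and write
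$$h=T'_\infty,\qquad D=T_\infty=\lceil\lg P\rceil+h+L,\qquad X=\lceil\lg D\rceil .$$
The term $\lceil\lg P\rceil$ accounts for handing out the roots.

A step has two phases. In the first, every processor that has work executes one unit of it. It proceeds depth-first from left to right and keeps pending right children in a deque, with the oldest on top. In the second phase, each remaining (*free*) processor makes one steal attempt, guided by a list of processors that have taken its work.

- If the list is nonempty, it attempts a *steal-back* from a uniformly random member. If that member's deque holds none of its work, the attempt fails and the name is *removed*.
- Otherwise it attempts a *general steal* from a uniformly random other processor. On success it joins the list of the stolen node's owner. We call this an *arrival* for that owner.

Among attempts competing for a nonempty deque, an arbitrary one obtains the top node. Lists are sets, and removals precede additions. "At step $t$" refers to the moment between the two phases. For convenience, processors keep making attempts after the computation ends.

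The root of a tree with $n$ leaves has *level* $\lceil\lg n\rceil$, and a child is one level below its parent. The work $w(v)$ in the subtree of a level-$k$ node satisfies
$$2^{k-1}\le w(v)\le L2^{k+1}.\tag{1}$$

A *run* is the activity of a processor from obtaining a node until it is next free. A run is *loaded* if its deque is nonempty. Its *apex* is then the parent of the top node, and its *level* is that of its apex. An owner is *live* if some run on its tree is loaded, or equivalently, if one of its tasks has not been started. The depth-first order gives three facts.

**(R1)** A steal only cuts off the end of a run, so while a run lasts it follows a *timetable* fixed when it began. Call a run *due* at the step at which it would end if never robbed again. After a steal, neither resulting run is due later than the victim was. In particular, the computation takes at most $L2^{h+1}\le2^D$ steps.

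**(R2)** A run that is not loaded never becomes loaded. The remaining work of a loaded run lies below its apex. Robbing a run of level $k$ leaves at most two loaded runs, each of level at most $k-1$.

**(R3)** An apex only moves down the tree. The number of times a run is robbed between two steps at which it is loaded equals the number of left edges between its two apexes.

Let $S_t$ be the number of general attempts at step $t$. A given working processor is *hit*, meaning targeted by one of them, with probability
$$q_t=1-\Big(1-\frac1{P-1}\Big)^{S_t}\ge \frac{S_t}{2P}.$$
The *exposure* of an interval $I$ of steps is $r(I)=\sum_{t\in I}q_t$.

Let $N$ count the general attempts made while some owner is live. Let $A_i$ and $W_i$ count the arrivals and the steal-back attempts of owner $i$, so that $\sum_iA_i\le N$. The running time $T_P$ satisfies
$$PT_P\le T_1+N+\sum_iW_i+PL.\tag{2}$$
Owner $i$ makes at most $A_i$ removals and loses at most $A_i$ ties, and a run is robbed at most $h$ times. Hence, as in [9],
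$$W_i\le(h+2)A_i.\tag{3}$$

We often use the fact that a nonnegative supermartingale ever exceeds $e^y$ times its initial value with probability at most $e^{-y}$. One instance is the following. If successive events have indicators $\chi_t$ and conditional probabilities $p_t$, then for every real $u$,
$$\exp\Big(u\sum\chi_t-(e^u-1)\sum p_t\Big)\ \text{ is a supermartingale.}\tag{4}$$

**Lemma 1.** *We have $\mathbb EN=O(P(h+\lg P))$. Moreover, let $V_i$ be the sum of $1/K$ over the steal-back attempts that $i$ makes while live, where $K$ is the current length of its list. Starting from any reachable state, $V_i=O(h+1+y)$ with probability at least $1-e^{-y}$, for every $y\ge 0$.*

*Proof.* In the manner of [2], let $\Phi_i$ be the sum of $4^{\text{level}}$ over the loaded runs on tree $i$. It never increases, and it lies in $[1,4^h]$ while $i$ is live. A steal at least halves the victim's contribution. Thus $\Phi_i\,e^{r[1,t)/2}$ is a supermartingale. With probability at least $1-e^{-y}$, no owner is therefore live after exposure $2(h\ln4+\ln P+y)$. The first claim follows from $S_t\le 2Pq_t$.

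When $i$ is free, all loaded runs on its tree are on its list. An attempt therefore multiplies $\Phi_i$ by at most $1-1/(2K)$ in expectation, and the second claim follows in the same way. ∎

## 3 Amortization Analysis

In this section, we fix an owner $i$ and bound its steal-backs in three ways. The first bound charges each arrival only a constant.

**Lemma 2.** *There is a constant $C$ such that $\mathbb E\max(0,\,W_i-4A_i-CD^3)=O(1)$.*

*Proof.* Call a successful steal-back *clean* if the run that it begins is never robbed. At most $3A_i$ attempts are not clean steal-backs, and at most $A_i$ are the first clean steal-back from their victim's run. Call all other attempts *repeats*.

Fix a step $t'$. Suppose that a clean steal-back at step $t<t'$ takes a level-$k$ node from a run that is still loaded at $t'$. By (1), we have $t'-t\le L2^{k+1}$, so the stolen node occupies the owner for at least $(t'-t)/(4L)$ steps. Successive values of $t'-t$ thus shrink by a factor $1-1/(4L)$ within $[1,2^D]$. There are therefore $O(D^2)$ such steal-backs.

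Consequently an attempt at step $t'$ is a repeat with conditional probability $O(D^2/K)$. By Lemma 1 and (4), there are $O(D^2(D+y))$ repeats with probability at least $1-2e^{-y}$. Integrating over $y$ gives the claim. ∎

The other two bounds rest on a common observation. Thieves can survive together only if their levels stay close. Their timetables then nearly determine how often each was robbed, although these numbers are random.

Declare $x\ge0$ tasks of the owner *exempt*, and suppose that all other sizes lie in $[m,mM]$, where $m\ge1$. Put $\mu=\lceil\lg M\rceil+4$. A node is *tainted* if its subtree contains an exempt task. An untainted level-$k$ node has work between $m2^{k-1}$ and $mM2^{k+1}$.

An *incident* is any of the following events concerning owner $i$:

- an arrival;
- a removal;
- a run begun by an arrival ceasing to be loaded;
- the start of a node whose parent is tainted.

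There are at most three incidents per arrival, plus $2hx$ others.

We generate the owner's choices by giving each name an independent rate-1 Poisson clock in *virtual time*. To make an attempt, the owner advances virtual time to the next ring of a listed name and targets that name.

An *epoch* begins at a step $t_0$ at which the owner is free, its list has length $K$, and virtual time is $\theta$. Given a parameter $s$, its two *halves* are $(\theta,\theta+s]$ and $(\theta+s,\theta+2s]$. Let $t_1$ and $t_2$ be the steps of the first attempts beyond $\theta+s$ and $\theta+2s$. The epoch ends after step $t_2$, unless it is *cut* when a specified number of incidents have occurred by then.

Consider an epoch that is not cut and one of its $K$ initial names $j$. Call $j$ *regular* if all of the following hold:

- its clock rings in both halves;
- at $t_0$ it has a loaded run on tree $i$ with an untainted apex $z_j$;
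- this run stays loaded through $t_2$ and suffers no general steal in the epoch;
- every steal-back from it in $[t_0,t_2)$ is clean.

A name whose clock rings in both halves can be irregular only through an incident. Indeed, if it is not loaded on tree $i$ at $t_0$, then it is removed or arrives again. If $z_j$ is tainted, then the right child of $z_j$ is started by $t_1$. Each incident accounts for at most two names. For an arrival, these are the thief and either the victim or, if the victim is the owner, the name from which the owner last stole.

Let $H_j$ count the rings of $j$ in the first half. Given the state at $t_0$, the $H_j$ are independent Poisson variables of mean $s$. For regular $j$, let $k_j$ be its level at $t_1$. By (R3), $H_j$ is the number of left edges from $z_j$ to its apex at $t_1$. Moreover,
$$m2^{k_j-3}\le t_2-t_1\le mM2^{k_j+1}.\tag{5}$$
The upper bound holds because the run lasts until $t_2$. For the lower bound, let $v$ be its top node at $t_1$. The next steal-back from it takes $v$ or the right child of $v$, or else comes after the run has executed the whole left child of $v$. In each case, one processor executes an entire subtree of level at least $k_j-2$ between $t_1$ and $t_2$.

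Writing $k$ for the largest $k_j$, we conclude from (5) that all $k_j$ lie in $[k-\mu,k]$.

**Lemma 3.** *Let $\sigma$ and $\tau$ be stopping times, and let $A_i(\tau)$ count the arrivals before $\tau$. The expected number of steal-back attempts by $i$ in $[\sigma,\tau)$ is*
$$O\Big(\mu^2\big(\mathbb EA_i(\tau)+(x+1)(h+1)\Pr[\sigma<\tau]\big)\Big).$$

*Proof.* Begin an epoch whenever the owner is free in $[\sigma,\tau)$ with $K\ge2\mu$ and no epoch is in progress. Lemma 1 and the bound on removals cover the attempts outside epochs. Take $s=2^{12}(\mu+1)^2$. In this proof, each unit decrease in the highest level of a loaded run on tree $i$ also counts as an incident, which adds at most $h$ incidents. Cut the epoch once $K/8$ incidents have occurred.

At every attempt of the epoch the list has length at most $2K$, so the epoch has $O(Ks)$ attempts in expectation. The values of $K$ over all cut epochs but the last sum to $O(A_i(\tau)+(x+1)h)$, and the last has $K\le A_i(\tau)$. It therefore suffices to show that each epoch is cut with conditional probability at least $1/2$.

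Except with probability $8e^{-s}$, fewer than $K/4$ clocks are silent in some half. Also, an attempt on a highest run succeeds if none of the at most $P-2$ general attempts competes with it. Such successes thus have rate at least $1/e$ in virtual time while the owner is live. So, outside an event of probability $8e^{-s}+e^{-s/e}<1/4$, an uncut epoch has at least $K/2$ regular names and a successful steal-back from a highest run during $[t_1,t_2)$.

Let $\lambda$ be the highest level at $t_0$, and let $g<K/8$ be the number of incidents. We claim that
$$\lambda-K/4-\mu\le k\le\lambda.$$
This is clear if $\lambda\le2g+2$. Otherwise, the steal-back just mentioned takes a node of level at least $\lambda-g-1$. The leftmost descendant of that node at depth $g$ is untainted and is executed entirely by the owner, since a failure of either statement would cause more than $g$ incidents. Hence $t_2-t_1\ge m2^{\lambda-2g-2}$, and (5) gives the claim.

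For each initial name $j$ loaded on tree $i$, let $u_j$ be the last level-$k$ descendant of $z_j$ that its timetable starts by $t_1$. Put $u_j=z_j$ if there is none. If $j$ is regular, its apex at $t_1$ is a descendant of $u_j$ at depth at most $\mu$. Thus $u_j$ confines $H_j$ to $\mu+1$ values.

For fixed $k$, each $u_j$ changes at most $2^{\lambda-k}$ times as $t_1$ varies. So the state at $t_0$ leaves at most $4K2^{K/4+\mu}$ possible vectors $(u_j)$. A Poisson variable of mean $s$ takes any one value with probability at most $s^{-1/2}$. The probability that some possible vector fits at least $K/2$ of the $H_j$ is therefore at most
$$4K2^{K/4+\mu}\cdot2^K\cdot64^{-K/2}\le2^{\mu+2-K}\le1/4.\qquad∎$$

**Theorem 1.** *Disregard any $O(P)$ serial tasks, and let $M\ge1$ bound the ratio between any two remaining task sizes of the same owner. On balanced trees, the expected number of steal-back attempts is $O(P(T'_\infty+\lg P)\lg^2(2M))$.*

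*Proof.* Sum Lemma 3 over all owners with $\sigma=1$ and $\tau=\infty$, and apply Lemma 1. ∎

Substituting into (2) gives the running time.

**Theorem 2.** *On balanced trees, with $M$ as in Theorem 1, the expected running time is*
$$T_1/P+O\big(L+(T'_\infty+\lg P)\lg^2(2M)\big),$$
*and in particular $T_1/P+O(T_\infty\lg^2(2M))$.*

For an owner with few arrivals, the factor $\mu^2$ can be avoided.

**Lemma 4.** *The expected number of steal-back attempts that $i$ makes while it has had at most $D^{1/3}$ arrivals is $O(D)$.*

*Proof.* By (3) we may assume that $D$ is large. Take $x=0$, $m=1$, $M=L$, and $s=X^3$. Lemma 1 covers the attempts with $K=1$. For $K\ge2$, use epochs that are cut at the first incident. Each has $O(D^{1/3}X^3)$ attempts in expectation, and $O(D^{1/3})$ of them are cut. Again it suffices to show that an epoch is cut with probability at least $1/2$.

With probability $1-o(1)$, all clocks ring in both halves and $s/2\le H_j\le2s$ for all $j$. Suppose that this holds and the epoch is not cut. Then all names are regular. Let $w$ and $w'$ be the work remaining in their runs at $t_0$ and at $t_1$. Conservation of work gives
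$$w-w'=(K+1)(t_1-t_0)-\sum_jH_j,\qquad0\le w'\le KL2^{k+1}.$$
The number $t^*=t_0+w/(K+1)+2s$ is known at $t_0$. With $k'=k+X+3$, it satisfies $0\le t^*-t_1<2^{k'-1}$.

Address the descendants of $z_j$ by binary strings, with $0$ for a left edge. Let $y_j$ be the first leaf below $z_j$ whose timetable ends at or after $t^*$, or the last leaf if there is none. Let $u_j$ be the level-$k'$ ancestor of the apex at $t_1$, or $z_j$ if the level of $z_j$ is at most $k'$.

No complete level-$k'$ subtree fits between $t_1$ and $t^*$. So the address of $u_j$ is either a prefix $p$ of the address of $y_j$ or the binary predecessor of $p$. The number of zeros in $p$ is nondecreasing in the length of $p$. So is the number of zeros in its predecessor, which is one plus the number of zeros before the last $1$ of $p$. Finally, $H_j$ is within $O(X)$ of the number of zeros in the address of $u_j$.

Take two of the names, say $1$ and $2$. As $k'$ varies, the possible pairs of zero counts form four chains in the coordinatewise order of $\mathbb Z^2$, all determined at $t_0$. The point $(H_1,H_2)$ is within $O(X)$ of one of these chains. Given $H_1+H_2=n\ge s$, this confines $H_1$ to $O(X)$ values. Since $H_1$ is then binomial with parameters $n$ and $1/2$, this has probability $O(X/\sqrt s)=o(1)$. ∎

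## 4 Extinction Argument

In this section, we show that when $P$ is at least a sufficiently large power of $D$, few owners remain live after exposure $2X^5$. The main result then follows from the three bounds of Section 3.

The idea is as follows. Runs behave like particles that split when hit. For an owner to remain live at a future step, one of its runs must stay above a barrier, roughly the logarithm of the time left. Few owners can have runs far above the barrier, because there are only $P$ processors. Most survivors thus stay in a narrow strip. But if the narrow strip sustains its population for long, then a wider strip produces more work than the processors can hold.

We start with a lemma about independent variables. Fix numbers $q_t\in[0,3/4]$ and $\delta_t\in\{0,1\}$, and let $\zeta_t$ be independent Bernoulli variables with means $q_t$. For an interval $I$, write $r(I)$, $\delta(I)$, and $\zeta(I)$ for the three sums. The *surplus* of $I$ is $\zeta(I)-\delta(I)$. Define
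$$\pi_y(I)=\Pr[\text{every subinterval of $I$ has surplus at most }y],\qquad G_y(I)=2^{\delta(I)}\pi_y(I).$$
Given an integer $Y\ge4$, call $I$ *viable* if $G_Y(J)\ge2^{-Y}$ for every subinterval $J$.

**Lemma 5.** *Let $I$ be viable.*

*(a) We have $r(I)\le3(\delta(I)+Y)$.*

*(b) Every final segment $J$ of $I$ satisfies $G_{100Y}(J)\le2^{O(Y)}G_{100Y}(I)$.*

*(c) If $G_{100Y}(J)\le2^{CY}$ for all subintervals $J$ and a positive integer constant $C$, then $\delta(I)=O(Y^3)$.*

*Proof.* (a) Markov's inequality gives
$$2^{-Y}\le2^{2\delta(I)+Y}\,\mathbb E2^{-\zeta(I)}\le2^{2\delta(I)+Y}e^{-r(I)/2}.$$

(b) Let $J'$ be the shortest initial segment of $J$ with $\delta(J')=100Y$, or $J$ itself if there is none. By (a) and $1-q_t\ge e^{-2q_t}$, we have $\zeta(J')=0$ with probability $2^{-O(Y)}$. Conditioning on this only helps the event defining $\pi_{100Y}(J)$. Together with the independent event defining $\pi_Y(I\setminus J)$, these events imply the one defining $\pi_{100Y}(I)$.

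(c) Let $\Lambda=\kappa Y^3$, where the integer $\kappa$ is large in terms of $C$. Suppose that $I$ contains consecutive intervals $I_1,J_1,\dots,I_{2C+1},J_{2C+1}$ with $\delta(I_j)=\Lambda$ and $\delta(J_j)=2Y$. The event defining $\pi_Y(I_j)$ has probability at least $2^{-\Lambda-Y}$. Split it according to whether the surplus of $I_j$ is at most $-18Y$.

Suppose first that, for every $j$, the part with surplus at most $-18Y$ has probability at least $2^{-\Lambda-Y-1}$. By (a), we have $\zeta(J_j)\le18Y$ with probability at least $1/2$. If all these events occur, each $I_j\cup J_j$ has surplus at most $0$, and each of its subintervals has surplus at most $19Y$. The union of all the intervals then has $G_{38Y}\ge2^{(2C+1)(Y-2)}>2^{CY}$, a contradiction.

So for some $j$ the other part, $E$, has probability at least $2^{-\Lambda-Y-1}$. On $E$, every prefix of $I_j$ has surplus in $[-19Y,Y]$, and $\zeta(I_j)\ge\Lambda/2$. Let $\zeta'$ be an independent copy of $\zeta$ on $I_j$, and let $n$ count the positions where they differ.

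We first show that $n$ is usually large. For fixed $\zeta\in E$, we have $\prod_{\zeta_t=0}(1-q_t)\le\pi_Y(I_j)\le2^{-\Lambda+CY}$. With $\gamma=1/400$ and $r(I_j)\le6\Lambda$, this gives
$$\mathbb E[\gamma^n\mid\zeta]\le\Big(\frac{3+\gamma}4\Big)^{\Lambda/2}e^{4\gamma r(I_j)}\prod_{\zeta_t=0}(1-q_t)\le e^{-0.08\Lambda}2^{-\Lambda+CY}.$$
Hence $\Pr[n<\Lambda/200\mid\zeta]\le e^{-\Lambda/20}2^{-\Lambda+CY}\le\Pr[E]/2$. So with probability at least $\Pr[E]^2/2$, both copies lie in $E$ and $n\ge\Lambda/200$.

Condition on a value of the sequence $\zeta+\zeta'$ that arises from such a pair. The prefix sums of $\zeta-\zeta'$ then form a simple random walk with $n$ steps. For both copies to lie in $E$, this walk must stay within $20Y$ of zero. If it stays within $80Y$, then both copies have all prefix surpluses in $[-59Y,41Y]$, and hence all surpluses at most $100Y$.

Let $p_n(a)$ be the probability that the walk stays within $a$ of zero. If $R_l$ is its position after $l$ steps, then $\cos(\phi R_l)/\cos^l\phi$ is a martingale. Stopping at $|R_l|=a+1$ with $\phi=\pi/(4a)$, and at $|R_l|=4a$ with $\phi=\pi/(8a)$, gives
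$$p_n(a)\le\sqrt2\cos^n\frac{\pi}{4a},\qquad p_n(4a)\ge\cos^n\frac{\pi}{8a}.$$
Taking $a=20Y$ and summing over the conditioning, we obtain $\pi_{100Y}(I_j)^2\ge e^{\Omega(\kappa Y)}\Pr[E]^2/4$. For large $\kappa$, this contradicts $G_{100Y}(I_j)\le2^{CY}$. ∎

**Theorem 3.** *There is a constant $C_0$ such that the following holds for balanced trees when $D\ge C_0$ and $P\ge D^{C_0}$. Let $\tau$ be the first step with $r[1,\tau)\ge2X^5$. With probability $1-O(D^{-3})$, fewer than $P/D^2$ owners are live at $\tau$.*

*Proof.* Put $Y=8X$ and $B=X^4$. Define $\tau_0$ and $\tau_1$ like $\tau$, with exposures $5X$ and $X^5$. For $t<\tau$, let
$$b(t)=\lfloor\lg(\tau-t)\rfloor .$$
The *lag* of a loaded run is its level minus $b(t)$. We apply Lemma 5 to the realized numbers $q_t\le3/4$ and $\delta_t=b(t)-b(t+1)$ for $t<\tau_1$. All exponents written $O(1)$ below are independent of $C_0$.

**Step 1: three likely events.**

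(E1) *At most $P/(2D^2)$ owners are live at $\tau_0$ without their initial run having been robbed.* Each owner has this property with probability at most $e^{-5X}$. By Markov's inequality, (E1) fails with probability $O(D^{-3})$.

For each $k\ge2$, form a family $\mathcal V_k$ of unstarted nodes at step $\tau_1$. If all runs on a tree have level at most $k+B$, include all its unstarted level-$k$ nodes. Otherwise choose a higher run on that tree, and include the $2^{B-1}$ descendants of its top node at depth $B-1$.

(E2) *For every $k$, at least half of $\mathcal V_k$ is started by $\tau$.* Each hit on the holder of such a node lowers the level of its holder, so $B$ hits suffice to start it. By (4), the node remains unstarted with probability at most $2^Be^{-(X^5-1)/2}$. Markov's inequality and a union bound over $k\le h$ show that (E2) fails with probability $O(D^{-3})$.

Let $\xi_{jt}$ indicate that the working processor $j$ is hit at step $t$.

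(E3) *For all weights $a_{jt}\in[0,1]$ used below and all intervals $J\subseteq[1,2^D]$,*
$$\Big|\sum_{t\in J,\ t<\tau}\ \sum_ja_{jt}(\xi_{jt}-q_t)\Big|\le P^{2/3}.$$
Suppose first that the weights are determined by the past. The inner sum has conditional mean zero and depends on $S_t$ independent choices, each of which changes it by at most $1$. Its conditional moment generating function at $u$ is therefore at most $e^{u^2S_t/8}$ [8]. Since $\sum_{t<\tau}S_t=O(PX^5)$, the inequality fails with probability $\exp(-\Omega(P^{1/3}/X^5))$.

Our weights will depend on the past and on a constant number of integers at most $2^D$, such as a level and the values of $\tau_0$ and $\tau$. A union bound over all possible values of these integers, and over $J$, shows that (E3) fails with probability $O(D^{-3})$.

From now on the argument is deterministic. Assume (E1)–(E3), and suppose that at least $P/D^2$ owners are live at $\tau$. Then $\tau\le2^D$, so $b$ takes at most $D$ values. We derive a contradiction.

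**Step 2: few runs are far above the barrier.** Let $m_i(t)$ be the sum of $2^{\text{lag}}$ over the loaded runs on tree $i$. We claim that
$$\sum_i\min(m_i(t),2^B)\le52P\qquad(t\le\tau_1).\tag{6}$$

Put $k=b(t)+2$. A subtree of level at least $k$ has more than $\tau-t$ work. Among disjoint such subtrees that are unstarted at $t$, at most $P$ are therefore finished by $\tau$. At most $P$ others are started by then, since each has a processor working inside it. By (E2), we have $|\mathcal V_k|\le4P$.

Let $n_i$ count the level-$k$ nodes of tree $i$ that are unstarted at $t$. At most $2P$ of these nodes in total are started by $\tau_1$, so $\sum_i\min(n_i,2^{B-1})\le6P$. A run of lag at least $3$ has $2^{\text{lag}-3}$ such nodes in its top subtree, and every other run contributes at most $4$ to $m_i(t)$. This proves (6).

**Step 3: comparison with independent hits.** Fix an offset $\ell$ and a width $y$, both of magnitude $O(X)$, and steps $\alpha\le\beta\le\tau_1$. The *strip* at step $t$ is $[b(t)+\ell,\ b(t)+\ell+y]$.

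Imagine a particle that, in each step $t$, is first lowered to the top of the strip if it is above it, and then moves down by $\zeta_t$. Let $U_t(k)$ be the probability that a particle starting from $k$ at step $t$ is not below the strip at any step of $[t,\beta]$. Then $U_t$ is nondecreasing, vanishes below the strip, and equals $\pi_y[t,\beta)$ at its top and above. Inside the strip,
$$U_t(k)=(1-q_t)U_{t+1}(k)+q_tU_{t+1}(k-1).$$

Let $G^*=\max_{\alpha\le t\le\beta}G_y[t,\beta)$, so that $2^{b(t)}U_t\le2^{b(\beta)}G^*$. Suppose that at each step some runs are assigned a position $k$ in the strip and a weight $0\le\omega\le2^k$. We claim that
$$\Big|\sum_{t\in[\alpha,\beta)}\ \sum_{\text{runs}}\omega\,\big(U_{t+1}(k-\xi)-U_t(k)\big)\Big|\le D^{O(1)}P^{2/3}2^{b(\beta)}G^*.\tag{7}$$

Each term equals $-\omega(\xi-q_t)(U_{t+1}(k)-U_{t+1}(k-1))$. Group the terms by $b(t)$ and $k$ into $O(DX)$ groups. Within a group, the recurrence shows that the coefficient $2^k(U_{t+1}(k)-U_{t+1}(k-1))$ has maximum and total variation in $t$ at most $(1+r[\alpha,\beta))D^{O(1)}2^{b(\beta)}G^*$. Summation by parts and (E3), with weights $\omega/2^k$, give (7).

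**Step 4: a lower bound for the narrow strip.** Call an owner *tame* at $t$ if no run on its tree has had lag at least $4X$ up to $t$. Apply (6) at the first step with each value of $b$. It shows that at most $52P/D^3$ owners fail to be tame at $\tau_1$.

Call a run *relevant* if it is loaded, it is due after $\tau$, and its owner is tame. At each step up to $\tau_1$, there are at least $P/(2D^2)$ relevant runs. By (1), their lags lie in $[-X-1,4X)$. Every relevant run at $t+1$ either continues a relevant run at $t$ or was stolen from one.

Use Step 3 with $\ell=-X-1$ and $y=Y$. Let $F_t=\sum2^kU_t(k)$, summed over the relevant runs, where $k$ is the level. By (R2), what remains of a run contributes at most $2^kU_{t+1}(k-\xi)$ to $F_{t+1}$. So (7) yields
$$\frac P{2D^2}2^{b(\beta)-X-1}\le F_\beta\le P2^{b(\alpha)+4X}\pi_Y[\alpha,\beta)+D^{O(1)}P^{2/3}2^{b(\beta)}G^*.$$
It follows that
$$G_Y[\alpha,\beta)\ge2^{-7X-2}-D^{O(1)}P^{-1/3}\max_{\alpha\le t\le\beta}G_Y[t,\beta).\tag{8}$$

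**Step 5: many owners start with excess work.** Call owner $i$ *heavy* if the work $w_i$ of its tree is at least $\tau+2^{b(\tau_0)-X-8}$. We show that every owner that is live at $\tau$ and was robbed before $\tau_0$ is heavy. By (E1), there are then at least $P/(2D^2)$ heavy owners.

Let the first steal from tree $i$ take a level-$k$ node $v$ at step $t<\tau_0$. Since $\tau-t<L2^{k+2}$, it suffices to show that $w_i-\tau\ge2^{k-6}$. This is clear for $k\le6$. Otherwise, let $\rho$ be the work left to the owner. The two runs are due at $w_i-w(v)$ and $w_i-\rho$, so (R1) settles the case $\rho\ge2^{k-6}$.

Suppose that $\rho<2^{k-6}$. Until the thief is robbed, the owner spends at most $\rho$ steps working. It also spends at most $2\rho$ attempts on other names, since each node stolen from its remainder accounts for at most two. Thus the thief loses the right child of $v$ by step $t+3\rho+1\le t+2^{k-4}$. Both children of $v$ have work at least $2^{k-2}$, so all runs on the tree are then due by $w_i-2^{k-3}$. The claim follows.

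**Step 6: an upper bound for the wide strip.** We prove the following statement.

(∗) *If $\tau_0\le\beta\le\tau_1$, the interval $[\tau_0,\beta)$ is viable, and $\delta[\tau_0,\beta)\le B$, then $G_{100Y}[t,\beta)\le D^{O(1)}$ for all $t\in[\tau_0,\beta]$.*

Let $Z$ be a large constant multiple of $X$, chosen below, and put $k_0=b(\tau_0)-3X$. If $\delta[\tau_0,\beta)\le3X+Z$, there is nothing to prove. Otherwise let $\alpha$ be the first step with $b(\alpha)=k_0-Z$. Lemma 5(a) gives $r[1,\alpha)=O(X)$.

A *seed* is a heavy owner that has not been robbed before $\alpha$. Apply (E3) to the heavy owners not yet robbed, and sum by parts. The number $n$ of seeds satisfies
$$n\ge\frac P{2D^2}\prod_{t<\alpha}(1-q_t)-2P^{2/3}\ge P/D^{O(1)}\ge P^{2/3}.$$

In the tree of a seed, let $z$ be the level-$k_0$ node on the rightmost path. By (1) and heaviness, $z$ exists and the initial run does not start it by $\tau$. *Mark* every level-1 descendant of $z$ whose path from $z$ has no $X+1$ consecutive left edges. At most a fraction $D2^{-X-1}\le1/2$ is unmarked, so each seed has at least $2^{k_0-2}$ marks.

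Use Step 3 with $\ell=2X$ and $y=100Y$. Give a run the position $k=\min(k_0,\text{level})$, and let its weight $\omega$ be the number of marks it holds. Erase marks when the position of their holder falls below the strip.

The position of a mark's holder changes only when that holder is robbed, and then by at most one. For an initial run this follows from the choice of $z$. Any other run holding marks began at some step $t$ with a node $v$ of level at least $b(t)+2X-1$. The leftmost descendant of $v$ at depth $X+2$ has more than $\tau-t$ work. So up to step $\tau$, after $g\le X+1$ robberies, the apex is the leftmost descendant of $v$ at depth $g$. After $X+1$ robberies, the run holds no marks.

Let $F_t=\sum\omega U_t(k)$. Runs above the strip do not decrease $F_t$, and (7) accounts for hits inside it. Each successful steal-back from a run inside the strip costs at most $D^{O(1)}2^{b(\beta)}G^*$ more. Such a steal-back keeps its seed busy through $\tau$ unless the seed is hit. By (E3), there are therefore $O(nX^5+P^{2/3})$ of them.

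We have $F_\alpha\ge n2^{k_0-2}\pi_{100Y}[\alpha,\beta)$. Since $k_0-b(\beta)\le B$, inequality (6) gives $F_\beta\le52P\,2^{b(\beta)}$. Altogether,
$$n2^{Z-2}G_{100Y}[\alpha,\beta)\le52P+D^{C_1}nG^*.$$
Lemma 5(b) gives $G^*\le D^{C_2}G_{100Y}[\alpha,\beta)$. The constants $C_1$ and $C_2$ do not depend on $Z$, so we may choose $Z$ with $2^{Z-3}\ge D^{C_1+C_2}$. Then $G_{100Y}[\alpha,\beta)\le52P/n$, and hence $G^*\le D^{O(1)}$. Starting at a step of $[\tau_0,\alpha)$ adds a factor of at most $2^{3X+Z}$. This proves (∗).

**Step 7: the contradiction.** Let $\beta^*$ be the first step at which $r[\tau_0,\beta^*)$ or $\delta[\tau_0,\beta^*)$ reaches $B$. Then $\beta^*\le\tau_1$. We show by induction that $[\tau_0,\beta)$ is viable for $\tau_0\le\beta\le\beta^*$.

The empty interval is viable. If $[\tau_0,\beta)$ is viable and $\beta<\beta^*$, then (∗) gives
$$G_Y[t,\beta+1)\le2G_{100Y}[t,\beta)\le D^{O(1)}\qquad(\tau_0\le t\le\beta).$$
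For large $C_0$, inequality (8) now gives $G_Y[t,\beta+1)\ge2^{-Y}$ for these $t$. This completes the induction.

By (∗), every subinterval of $[\tau_0,\beta^*)$ has $G_{100Y}\le2^{O(Y)}$. Parts (c) and (a) of Lemma 5 show that $\delta[\tau_0,\beta^*)$ and $r[\tau_0,\beta^*)$ are both $O(X^3)$. One of them is at least $X^4$, which is impossible for large $D$. ∎

We can now count the steal-backs.

**Theorem 4.** *There is a constant $c>0$ such that, on balanced trees with at most $2^{P^c}$ serial tasks each, the expected number of steal-back attempts is $O(PT_\infty)$.*

*Proof.* Take $c=1/(3C_0)$, and note that $h\le P^c+1$. If $P$ is bounded or $L\ge(h+\lg P)^2$, then (3) and Lemma 1 suffice. Otherwise $D$ is large and $D\le P^{3c}$, so Theorem 3 applies.

The expected number of owners live at $\tau$ is $O(P/D^2)$. By Lemma 2, their steal-back attempts over the whole execution number $O(\mathbb EN+D^3\cdot P/D^2)=O(PD)$ in expectation.

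From step $\tau$ on, the other owners make only removals, at most $N$ in all. It remains to count attempts before $\tau$. Let $\sigma_i$ be the first step before which owner $i$ has had more than $D^{1/3}$ arrivals. By Lemma 4, the attempts before $\sigma_i$ contribute $O(D)$ per owner in expectation.

Since $\sum_iA_i(\tau)=O(PX^5)$, only $O(PX^5/D^{1/3})$ owners have $\sigma_i<\tau$. Lemma 3, with $x=0$ and $M=L$, bounds the expected number of attempts in the intervals $[\sigma_i,\tau)$ by
$$O\big(X^2(PX^5+D\cdot PX^5/D^{1/3})\big)=O(PD).\qquad∎$$

Our main result follows.

**Theorem 5.** *There is a constant $c>0$ such that, on balanced trees with at most $2^{P^c}$ serial tasks each, the localized work-stealing algorithm has expected running time*
$$T_1/P+O(T_\infty).$$
*On balanced trees of any size, its expected running time is $T_1/P+O(T_\infty+T'_\infty\lg^2T_\infty)$.*

*Proof.* The first bound follows from (2), Lemma 1, and Theorem 4. If some tree has more than $2^{P^c}$ tasks, then $\lg P=O(h)$, and Theorem 2 with $M=L\le T_\infty$ gives the second. ∎

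We close the section with a comment on scalability. From the bound $T_1/P+O(T_\infty P)$, the authors of [9] deduce $T_P\approx T_1/P$ for $P\ll\sqrt{T_1/T_\infty}$. The extra term in Theorem 5 is $O(D+h^2)$, and it is needed only when $h>P^c$. In that case $T_1\ge2^{h-1}$ implies $h=O(\lg(2+T_1/P))$. Hence $\mathbb ET_P\approx T_1/P$ on all balanced trees whenever $P\ll T_1/T_\infty$, as in ordinary work stealing.

## 5 Other Trees

In this section, we drop the requirement of balance. Lemma 1 remains true with heights in place of levels. Since $W_i\le PV_i+A_i$, so does the bound $T_1/P+O(T_\infty P)$. We show that it is then tight.

**Theorem 6.** *For every large $P$, there are unbalanced binary trees with unit tasks and $T_\infty=\Theta(P^4)$ on which the expected running time is $T_1/P+\Omega(T_\infty P)$.*

*Proof.* A *comb* is a path of left edges with subtrees, its *teeth*, hanging to the right. The path ends in a subtree called its *base*. Let $Q_i$ be a comb with $P^4$ single tasks as teeth and a balanced base of $P^{20i+10}$ tasks.

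Only processors $1,\dots,k$ own work, where $k=\lfloor P/2\rfloor$. Tree $i$ is a comb with a balanced base of $P^{20i}$ tasks. From the top, its teeth are $iP^3$ single tasks followed by $K_i=P-k+i-1$ copies of $Q_i$. The span is $\Theta(P^4)$.

Put $\eta=P^{2.6}$. The execution has $P^{O(P)}$ steps. By (4), the potential in Lemma 1, and a union bound, the following all hold with probability $1-o(1)$.

1. A processor that works throughout an interval of exposure $r\le P^4$ is hit $r\pm\eta$ times in it.
2. In $n\le2P^5$ consecutive steal-back attempts with an unchanged list of length $K\ge P/2$, each name is targeted $n/K\pm\eta$ times.
3. If all apexes on a tree have height at most $y$, its owner is no longer live after further exposure $O(y+P^2)$.

Let $t_i$ be the first step with $r[1,t_i)\ge(i-\frac12)P^3$. By item 1, before step $\min(t_i,P^{20i})$, the owners $i,\dots,k$ lose only single tasks and do not finish their bases. During that time, processor $P$ makes $O(P^5)$ attempts and otherwise executes stolen single tasks or parts of trees $1,\dots,i-1$. Hence $t_i=O(P^{20i-9})$.

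We show by induction that at $t_i$ all earlier trees are finished and their owners' lists are empty. Suppose that this holds for $i$, and call the $K_i$ processors outside $\{i,\dots,k\}$ *helpers*.

Each helper keeps making general attempts until it obtains a copy of $Q_i$. By item 1, all copies are stolen within $O(P^5)$ steps, at exposures $iP^3\pm O(\eta)$. Each copy loses only $O(\eta)$ teeth meanwhile, so each helper obtains exactly one. After that, nobody is free until owner $i$ finishes its base.

Owner $i$ now has all $K_i$ helpers on its list, and it steals back their teeth one at a time while everybody else is busy. By item 2, it makes $\Omega(P^5)$ attempts before some helper loses its last tooth. At that point, every helper has $O(\eta)$ teeth left. By item 3, the tree is finished and the list is emptied within further exposure $O(\eta)$, hence before $t_{i+1}$. This completes the induction.

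The $k$ owners thus make $\Omega(P^6)$ attempts during the computation, and so $T_P\ge T_1/P+\Omega(P^5)$ with probability $1-o(1)$. Since $T_P\ge T_1/P$ always holds, the theorem follows. ∎

## 6 Conclusion and Future Work

We have shown that localized work stealing meets the bound of ordinary work stealing on balanced trees with at most $2^{P^c}$ tasks each. On all balanced trees, it meets that bound up to an additive $O(T'_\infty\lg^2T_\infty)$, while on unbalanced trees its overhead can be larger by a factor of order $P$. Two questions remain.

- Does the bound $T_1/P+O(T_\infty)$ hold for balanced trees of every size? Our concentration argument needs $P$ to be large compared with the height.
- Does the hashing variant of [9] reduce the worst-case overhead on unbalanced trees?
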